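# EXPONENTIAL LOWER BOUNDS FOR TWO-PHASE MATRIX SPLITTING METHODS ON STRICTLY CONVEX BOUND-CONSTRAINED QUADRATIC PROGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two-phase methods for bound-constrained quadratic programs alternate between predicting the active set and minimizing over a subspace. We consider every method whose iterations end at a minimizer on a face, achieve a fixed fraction of the standard Cauchy decrease, and free only variables within a fixed graph distance of a negative multiplier. We construct a strictly convex problem with $O(\log\kappa)$ variables and condition number at most $\kappa$, together with a starting point, on which all such methods need $\kappa/(\log\kappa)^{O(1)}$ iterations to reduce the error by one percent. This count is exponential in the dimension, and it matches the upper bound $O(\kappa)$ up to logarithmic factors. We also treat the matrix splitting algorithm of Robinson, Feng, Nocedal, and Pang, with one sweep and any positive number of exact subspace steps per iteration. It needs exponentially many iterations in the worst case for each of the four classical splittings. On one family of problems, with a prescribed starting point and ordering, it takes $n/2$ iterations with the gradient splitting and $2^{n/4+1}-2$ with successive overrelaxation.

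**Key words.** quadratic programming, linear complementarity, two-phase methods, splitting methods, gradient projection, active-set methods, worst-case complexity

**AMS subject classifications.** 65K05, 68Q25, 90C20, 90C33, 90C60

## 1. Introduction.

This paper concerns the number of iterations that two-phase methods need to solve

$$\text{BQP}(q,M)\qquad \underset{x\in\mathbb R^n}{\text{minimize}}\ \ f(x)=\tfrac12\langle x,Mx\rangle+\langle q,x\rangle\quad\text{subject to}\ \ x\ge0,$$

where $M$ is symmetric and positive definite with condition number $\kappa(M)$. Writing $w(x)=Mx+q$, this is the linear complementarity problem $x\ge0$, $w(x)\ge0$, $x\circ w(x)=0$.

The first phase of such a method uses projected gradient or matrix splitting steps to guess which variables vanish at the solution. The second phase minimizes $f$ over the remaining variables. Methods of this kind were developed by Polyak [16], Calamai and Moré [4], Moré and Toraldo [13], and Kočvara and Zowe [11]. Robinson, Feng, Nocedal, and Pang [17] allowed general splittings and proved global convergence by means of a Cauchy step. They also reported that successive overrelaxation (SOR) usually identifies the active set sooner than the gradient splitting does.

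Two kinds of guarantee are standard. If every iteration ends at a minimizer on a face, no face is repeated, and there are at most $2^n$ iterations. Gradient steps also reduce the error by a factor $1-\Omega(1/\kappa)$ per iteration; see, for example, Dostál and Schöberl [6]. Neither guarantee reflects what makes these methods attractive, namely that one iteration can change many bounds and that an exact subspace step is unaffected by conditioning. One would like to know whether these features give a polynomial bound in $n$, or at least the $\sqrt\kappa$ dependence of accelerated gradient methods [15].

The lower bounds known to us do not answer this question. Following Klee and Minty [10], exponential examples were found for complementary pivoting by Murty [14] and Fathi [7], for the Lasso path by Mairal and Yu [12], and for Wolfe's method by De Loera, Haddock, and Rademacher [5]. These methods free one variable at a time. The bound of Bach et al. [1] concerns convex *maximization*. For methods that change many variables at once, there are exponential examples in games [9], Markov decision processes [8], and abstract cubes [18], and there are cycling examples for an unsafeguarded Newton method [2]. These do not apply to feasible descent methods for BQP$(q,M)$.

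We show that both hopes fail for a broad class of methods. In Section 2 we require only that the iterates be minimizers on faces, that the prediction be local, and that a Cauchy decrease condition hold. We construct a problem and a starting point for which these conditions force an exponentially long sequence of iterates, whose length is within a polylogarithmic factor of $\kappa(M)$ (Theorem 2.6). The bound holds even if the second phase solves the bound-constrained problem on the predicted face exactly.

In Section 3 we drop the requirement that the second phase reach a minimizer on a face. We prove exponential bounds for the algorithm of [17] with one sweep per iteration, the setting in which it was tested (Theorems 3.2 and 3.3). We also show that SOR can be exponentially worse than the gradient splitting.

Several ingredients have precedents. The folded polyhedron in Section 2 is a variant of those in [3, 10]. Limiting the spread of information by long paths is familiar from first-order lower bounds [15]. The doubling recursion in Section 3 is in the spirit of [7, 12, 14], and the delaying of profitable changes is central to [8, 9, 18]. The main new device pairs each variable with a second one and makes the pairs compete through a convex rank-one term. However many variables the first phase frees, the second phase then returns all but one to zero.

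**Preliminaries.** Let $D$ and $L$ be the diagonal and strictly lower-triangular parts of $M$. The four classical splittings $M=B+C$ have $B=I$ (gradient), $B=D$ (Jacobi), $B=D+L$ (Gauss–Seidel), and $B=D/\omega+L$ with $0<\omega<2$ (SOR). One sweep, denoted $\mathrm{FPI}(x)$, performs

$$x_i\leftarrow\max(0,\ x_i-w_i/B_{ii}),\qquad i=1,\dots,n.$$

For the first two splittings $w$ is evaluated before the sweep. For the last two it is updated after each coordinate. The projected search $\mathrm{PS}(x,d)$ returns the first global minimizer of $f$ along the path $[x+\alpha d]^+$, $\alpha\ge0$.

We call $x\ge0$ a *face minimizer* if $x\circ w(x)=0$. Such a point minimizes $f$ among all vectors that vanish wherever it does. Its *violated* variables are $V(x)=\{i:w_i(x)<0\}$, and it is optimal exactly when $V(x)$ is empty.

**Algorithm 1.1.** Two-phase splitting method.

**Input:** $x^0\ge0$, a splitting, $n_f\ge0$, and $r\in\{1,2,\dots,\infty\}$.

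**for** $k=0,1,\dots$, until $x^k$ is optimal:

1. **Cauchy step.** Let $x^c$ minimize $f$ on the feasible part of the ray from $x^k$ through $\mathrm{FPI}(x^k)$.
2. **Further sweeps.** Obtain $x^f$ from $x^c$ by $n_f$ sweeps, and set $x=\mathrm{PS}(x^c,x^f-x^c)$.
3. **Subspace phase.** Let $x^s$ minimize $f$ among the vectors that vanish wherever $x$ does, and replace $x$ by $\mathrm{PS}(x,x^s-x)$. Do this $r$ times, or until $x$ is a face minimizer. Set $x^{k+1}=x$.

This is [17, Algorithm 2.1] with exact subspace solves and no trust region, as in the implementation described there. The convex experiments in [17] use SOR, $n_f=0$, and $r=3$.

**Notation.** We write $[v]^+=\max(v,0)$, $\mathbf 1$ for the vector of ones, $e_i$ for a unit vector, and $\|\cdot\|$ for the Euclidean norm. The graph of $M$ joins $i$ and $j$ when $M_{ij}\ne0$. All arithmetic is exact.

Some variables in our examples have no bound, and we count them as positive. This loses nothing. The set $\{x:f(x)\le f(x^0)\}$ is bounded, so a translation makes these variables positive throughout it. Imposing their bounds then changes neither the solution nor the face minimizers in this set.

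## 2. Methods with a complete subspace phase.

Section 2.1 defines the class of methods, Section 2.2 constructs the problem, and Section 2.3 proves the lower bound.

### 2.1. The methods.

Fix an integer $p\ge1$ and a number $\theta\in(0,1]$.

ASSUMPTION 2.1. *The iterates have the following properties.*

(a) *Every $x^k$ is a face minimizer.*

(b) *If $x^k_i=0<x^{k+1}_i$, then $i$ is within distance $p$ of $V(x^k)$ in the graph of $M$.*

(c) $f(x^k)-f(x^{k+1})\ge\theta\,\|[-w(x^k)]^+\|^2/\|M\|$.

Nothing is assumed about how the iterates are computed. An exact line search along $[-w(x^k)]^+$ already achieves (c) with $\theta=1/2$. Hence the assumption covers any method that takes this step and then descends, without freeing further variables, to a face minimizer. It also covers the method that frees all violated variables, solves the resulting bound-constrained problem exactly, and fixes the zeros of its solution. Algorithm 1.1 is treated in Corollary 2.7.

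We first record the usual upper bounds.

LEMMA 2.1. *Under Assumption 2.1 the solution is reached in fewer than $2^n$ iterations. With $f^*$ the optimal value,*

$$f(x^{k+1})-f^*\le\big(1-2\theta/\kappa(M)\big)\big(f(x^k)-f^*\big).$$

*Proof.* A face minimizer is determined by its support, and $f$ decreases strictly until the solution is reached. This proves the first claim. If $x$ is a face minimizer and $x'\ge0$, then

$$f(x')-f(x)\ge-\|[-w(x)]^+\|\,\|x'-x\|+\tfrac12\lambda_{\min}(M)\|x'-x\|^2 .$$

Thus $f(x)-f^*\le\|[-w(x)]^+\|^2/(2\lambda_{\min}(M))$, and (c) gives the second claim. □

### 2.2. The problem.

Fix an integer $m\ge1$ and set

$$\delta=\frac{\theta}{1000\,pm},\qquad \eta=25\delta,\qquad \rho=\delta^{-17},\qquad \varepsilon=\delta^3\,2^{-m}.\tag{2.1}$$

We begin with a polyhedron that has a long path of short edges. At each vertex of the path, one negative multiplier will be much larger in magnitude than the other negative multipliers.

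The function $\psi(\tau)=\max\{|\tau|,\ \delta+(1-\delta)|\tau|\}$ has two *outer* affine pieces $\pm\tau$ and two *inner* pieces $\delta\pm(1-\delta)\tau$. Let $t=(t_0,\dots,t_m)$. For each level $s=1,\dots,m$ and each piece $\ell$, define the constraint

$$g_j(t)=c_\ell\big(t_{s-1}+2^s-\ell(t_s)\big)\ge0,\qquad j=(s,\ell),$$

where $c_\ell=1$ for outer pieces and $c_\ell=\delta$ for inner pieces. Let $A$ be the Jacobian of these $4m$ functions, and let $A_I$ consist of its rows in $I$. The absolute row sums of $A$ are at most $2$ and its absolute column sums are at most $8$, so $\|A\|\le4$.

Define a feasible curve $t(\tau)$ by

$$t_m=\tau,\qquad t_{s-1}=\psi(t_s)-2^s\quad(s=m,\dots,1).$$

Call $\tau\in[-2^{m+1},2^{m+1}]$ a *breakpoint* if $t_s(\tau)\in\{-1,0,1\}$ for some $s\ge1$. Each $t_s(\tau)$ is piecewise linear with nonzero slopes, so there are finitely many breakpoints $\tau_0<\dots<\tau_N$. Put $t^k=t(\tau_k)$ and $I_k=\{j:g_j(t^k)=0\}$.

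LEMMA 2.2. *The following hold.*

(a) $N\ge2^{m-1}$, $\tau_0\le-1$, $\|t^k\|_1\le2^{m+2}$, *and* $\|t^{k+1}-t^k\|_\infty=\tau_{k+1}-\tau_k\le3$.

(b) $|I_k|=m+1$, $\|A_{I_k}^{-1}\|_\infty\le3\delta^{-2}$, *and $g_j(t^k)\ge\delta^2$ for $j\notin I_k$.*

(c) *There are $a_k,b_k\in I_k$ such that the active constraints are $I_k\setminus\{b_k\}$ just before $\tau_k$ and $I_k\setminus\{a_k\}$ just after it. In particular, $I_k\setminus\{a_k\}=I_{k+1}\setminus\{b_{k+1}\}$.*

(d) *The solution of $A_{I_k}^T\lambda=-e_m$ satisfies $-\lambda_{a_k},\ \lambda_{b_k}\in[1/(2\delta),\,\delta^{-2}]$. Its other components lie in $[-1,1]$.*

*Proof.* Induction gives $|t_s|\le2^{s+1}$ for $|\tau|\le2^{m+1}$. If $|t_s|\le2$, a second induction gives $|t_i|\ge2^{i+1}-2\ge2$ for $1\le i<s$. Therefore, when $|t_h|\le1$ at some level $h\ge1$, we have $|t_s|\ge2$ at every other level $s\ge1$.

Consider an interval without breakpoints. If some level has $|t_h|<1$ there, then $|dt_h/d\tau|=1$ and the interval has length at most $1$. Otherwise all slopes are $\pm1$ and $1<|t_1|\le4$, so the length is at most $3$. It follows that $3N\ge2^{m+2}-6$, which gives $N\ge2^{m-1}$. The rest of (a) holds because $-1$ is a breakpoint and $|\psi'|\le1$.

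At a breakpoint, exactly one level $h$ has $t_h\in\{-1,0,1\}$. Two constraints are active at this level, and one outer constraint is active at each other level. Since $t_h$ passes through its value with slope $\pm1$, we obtain (c). At arguments in $\{-1,0,1\}$ or of magnitude at least $2$, each inactive piece lies at least $\delta$ below $\psi$. Hence each inactive $g_j$ is at least $\delta^2$.

Now suppose that $\|A_{I_k}v\|_\infty\le1$. The slopes of the two active pieces at level $h$ differ by at least $\delta$, so $|v_h|\le2\delta^{-2}$. Each move up or down one level adds at most $\delta^{-1}$ to this bound. Thus $\|v\|_\infty\le2\delta^{-2}+m\delta^{-1}\le3\delta^{-2}$, which completes (b).

The equation in (d) says that $-t_m=\text{const}+\sum_{j\in I_k}\lambda_jg_j(t)$. For $s>h$, the active constraint gives $t_s=\pm(t_{s-1}+2^s-g_j(t))$. Moreover, $t_h$ is an affine function of the two active constraints at level $h$. So $\lambda_j=\pm1$ above level $h$, and $\lambda_j=0$ below it. Along the curve, $g_{a_k}$ increases at rate $-1/\lambda_{a_k}$ after $\tau_k$, and $g_{b_k}$ decreases at rate $1/\lambda_{b_k}$ before it. Each rate is $c_\ell$ times a difference of adjacent slopes of $\psi$, and so belongs to $\{\delta,\ \delta^2,\ 2\delta(1-\delta)\}$. □

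The quadratic program has the $9m+1$ variables $x=(t,y,z)$. Here $t$ has no bounds, and $y,z\in\mathbb R^{4m}$ are nonnegative. With $d=y-z$, the objective is

$$f(x)=-t_m+\frac\varepsilon2\|t\|^2+\frac\rho2\Big(\|y-g(t)\|^2+\|d\|^2+\eta\langle\mathbf 1,d\rangle^2\Big)-\langle\mathbf 1,d\rangle.\tag{2.2}$$

Thus $y_j$ is a slack variable, and it can move far only together with $z_j$. The Hessian $M_0$ of (2.2) satisfies

$$(\varepsilon/62)\,I\preceq M_0\preceq22\rho\,I.\tag{2.3}$$

The upper bound follows from $\|A\|\le4$ and $4m\eta\le1$. For the lower bound, $\langle x,M_0x\rangle\le\varepsilon$ implies in turn $\|t\|\le1$, $\|y\|\le5$, and $\|z\|\le6$.

Put $\pi=\rho(y-g(t))$ and $\mu=\rho\eta\langle\mathbf 1,d\rangle-1$. The gradient of $f$ is

$$w_t=-e_m+\varepsilon t-A^T\pi,\qquad w_{y_j}=\pi_j+\rho d_j+\mu,\qquad w_{z_j}=-\rho d_j-\mu.\tag{2.4}$$

The vertex $t^k$ corresponds to the feasible point $\bar x^k=(t^k,g(t^k),g(t^k))$. The next lemma shows that descent from this point stays near the next edge, provided that no other pair indexed by $I_k$ has both variables positive.

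LEMMA 2.3. *Let $k<N$. Suppose that $x$ is feasible, $f(x)\le f(\bar x^k)$, and $y_jz_j=0$ for $j\in I_k\setminus\{a_k\}$.*

(a) *We have $\|d\|_\infty\le\delta^8$, and $t$ is within $\delta^3$ of the segment $[t^k,t^{k+1}]$ in the maximum norm. Moreover, $\|t\|_1\le2^{m+3}$, and $y_j,z_j>0$ for $j\notin I_k\cup I_{k+1}$.*

(b) *If also $y_{a_k}z_{a_k}=0$, then $\|t-t^k\|_\infty\le\delta^3$, and $y_j,z_j>0$ for all $j\notin I_k$.*

*Proof.* Let $\xi=\max(\|y-g(t)\|_\infty,\|d\|_\infty)$. Then $g_j(t)\ge-\xi$ for every $j$, and $|g_j(t)|\le2\xi$ whenever $y_jz_j=0$.

Let $\hat t$ be the point on the ray from $t^k$ through $t^{k+1}$ with $g_{a_k}(\hat t)=[g_{a_k}(t)]^+$. Lemma 2.2(b) gives $\|t-\hat t\|_\infty\le6\delta^{-2}\xi$, so $g_{b_{k+1}}(\hat t)\ge-13\delta^{-2}\xi$. This constraint vanishes at $t^{k+1}$ and, by Lemma 2.2(d), decreases along the ray at rate at least $\delta^2$. Hence $\hat t$ lies at most $13\delta^{-4}\xi$ beyond $t^{k+1}$. It follows that $t$ is within $\delta^{-5}\xi$ of the segment.

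Since $\varepsilon\|t^k\|_1\le1$, the inequality $f(x)\le f(\bar x^k)$ yields

$$\tfrac12\rho\xi^2\le2\|t-t^k\|_\infty+4m\xi\le6+3\delta^{-5}\xi.$$

If $\xi>\delta^8$, the left side exceeds $\frac12\delta^{-9}\xi$ and the right side is at most $9\delta^{-8}\xi$, which is impossible. Thus $\xi\le\delta^8$, and the bounds on $d$ and $t$ follow. For $j\notin I_k\cup I_{k+1}$ we have $g_j\ge\delta^2$ on the segment, so

$$\min(y_j,z_j)\ge\delta^2-2\delta^3-2\delta^8>0.$$

Under the hypothesis of (b), Lemma 2.2(b) gives $\|t-t^k\|_\infty\le6\delta^{-2}\xi\le\delta^3$. The last estimate then applies to every $j\notin I_k$. □

### 2.3. The lower bound.

We next describe the face minimizers near a vertex. Part (b) of the following lemma expresses the competition between the pairs.

LEMMA 2.4. *Let $x$ be a face minimizer with $\|t\|_1\le2^{m+3}$ and $y_j,z_j>0$ for all $j\notin I_k$. Then*

$$\pi_{a_k}\le-\frac1{3\delta},\qquad \pi_{b_k}\ge\frac1{3\delta},\qquad \pi_j\ge-2\ \ \text{for } j\in I_k\setminus\{a_k\},\tag{2.5}$$

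$$\big(1+(3m-1)\eta\big)\mu=\eta\rho\sum_{j\in I_k}d_j-1.\tag{2.6}$$

*Furthermore:*

(a) *If $y_{I_k}=0$, then $z_{I_k}=0$ and $-1\le\mu<0$.*

(b) *If $z_{I_k}=0$ and $y_{a_k}>0$, then $y_j=0$ for every other $j\in I_k$, and $2<\mu\le\eta|\pi_{a_k}|$.*

*Proof.* For each of the $3m-1$ indices $j\notin I_k$, (2.4) gives $\pi_j=0$ and $\rho d_j=-\mu$. Substitution in the definition of $\mu$ proves (2.6). The equation $w_t=0$ gives $\pi_{I_k}=\lambda+\varepsilon A_{I_k}^{-T}t$. The last term has $1$-norm at most $3\varepsilon\delta^{-2}2^{m+3}=24\delta$, so (2.5) follows from Lemma 2.2(d).

In case (a), $d_j\le0$ on $I_k$, and so $\mu<0$ by (2.6). Then $w_{z_j}=\rho z_j-\mu>0$ on $I_k$, which forces $z_{I_k}=0$. Now (2.6) gives $\mu\ge-1$.

In case (b), $d_j\ge0$ on $I_k$ and $\rho d_{a_k}=|\pi_{a_k}|-\mu$. Therefore

$$(1+3m\eta)\mu\ge\eta|\pi_{a_k}|-1\ge22/3,$$

and $\mu>2$. By (2.5), $w_{y_j}>0$ for every other $j\in I_k$, so these $y_j$ vanish. The first inequality in the last display is then an equality, which gives the upper bound on $\mu$. □

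Consider a face minimizer that satisfies the hypotheses of Lemma 2.4. We say that it has *type* $(k,0)$ in case (a), and *type* $(k,1)$ in case (b).

LEMMA 2.5. *Let $k<N$, and let $x$ have type $(k,0)$ or $(k,1)$. Let $x'$ be a face minimizer whose positive variables are all positive or violated at $x$, and suppose that*

$$f(x)-f(x')\ge\frac{4m\delta}{\rho}\,\|[-w(x)]^+\|^2.\tag{2.7}$$

*Then $x'$ has type $(k,1)$ or $(k+1,0)$, respectively. In both cases $x'$ satisfies the hypotheses of Lemma 2.3.*

*Proof.* Primes denote values at $x'$. Put $a=a_k$ and $J=I_k\setminus\{a\}$, so that $|J|=m$. The point $\bar x^k$ vanishes on every active bound of $x$. Hence $f(x')\le f(x)\le f(\bar x^k)$. We also use

$$f(x)-f(x')\le-\langle w(x),x'-x\rangle-\tfrac12\rho\|d'-d\|^2,\tag{2.8}$$

which follows from (2.2).

*Case 1: $x$ has type $(k,0)$.* We have $w_{z_j}=-\mu>0$ on $I_k$, so $z'_{I_k}=0$. By Lemma 2.3(b), Lemma 2.4 applies to $x'$. It remains to show that $y'_a>0$.

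We have $w_{y_j}\ge-3$ for $j\in J$. If $y'_a=0$, then (2.8) bounds the decrease by

$$\sum_{j\in J}\Big(3y'_j-\tfrac12\rho(y_j')^2\Big)\le\frac{9m}{2\rho}.$$

But $w_{y_a}\le-1/(3\delta)$, so (2.7) requires a decrease of at least $4m/(9\delta\rho)$. This is a contradiction. Hence $x'$ has type $(k,1)$.

*Case 2: $x$ has type $(k,1)$.* For $j\in J$ we have $w_{y_j}=\pi_j+\mu>0$ and $w_{z_j}=-\mu$. Also $w_{z_a}=\pi_a$. Thus $y'_J=0$, and Lemma 2.3(a) applies to $x'$.

If $z'_a=0$, then (2.8) bounds the decrease by

$$\sum_{j\in J}\Big(\mu z'_j-\tfrac12\rho(z_j')^2\Big)\le\frac{m\eta^2\pi_a^2}{2\rho}<\frac{4m\delta\,\pi_a^2}{\rho},$$

contrary to (2.7). Hence $z'_a>0$. If $y'_a=0$, then Lemmas 2.3(b) and 2.4(a) would give $z'_a=0$. Hence $y'_a>0$ as well. Consequently $y'_j,z'_j>0$ for all $j\notin I_{k+1}$, and Lemma 2.4 applies to $x'$ with index $k+1$.

Write $b=b_{k+1}$, so that $I_{k+1}=J\cup\{b\}$, and suppose that $y'_b>0$. Then $w'_{y_b}=0$, so $w'_{z_b}=\pi'_b>0$ and $z'_b=0$. It follows that

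$$\mu'=-\pi'_b-\rho y'_b<-1.$$

For $j\in J$ we now have $w'_{z_j}=\rho z'_j-\mu'>0$, so $z'_J=0$. But then (2.6) gives $\mu'>-1$, a contradiction. Thus $y'_{I_{k+1}}=0$, and $x'$ has type $(k+1,0)$. □

To obtain the main result, we separate the bounded variables from each other in the graph of the Hessian.

THEOREM 2.6. *Let $m,p\ge1$ be integers and let $\theta\in(0,1]$. There is a strictly convex problem* BQP$(q,M)$ *with*

$$n=(p+1)(9m+1)\qquad\text{and}\qquad\kappa(M)\le(1000\,pm/\theta)^{22}\,2^m,$$

*and a face minimizer $x^0$, such that every sequence that starts at $x^0$ and satisfies Assumption 2.1 has*

$$f(x^k)-f^*\ge0.99\,\big(f(x^0)-f^*\big)>0\qquad\text{for all }k\le2^m.$$

*For rational $\theta$, the data are rational, with encoding length polynomial in $m$, $p$, and that of $\theta$.*

*Proof.* We first prove the error bound for problem (2.2), for sequences whose steps satisfy the conditions of Lemma 2.5.

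Let $x^0$ minimize $f$ over the feasible points with $y_{I_0}=z_{I_0}=0$. By Lemma 2.3(b), it has type $(0,0)$. By Lemma 2.5, the iterates have types

$$(0,0),\ (0,1),\ (1,0),\ (1,1),\ \dots,\ (N,0).$$

This accounts for $2N\ge2^m$ iterations. Lemma 2.3 shows that each of these iterates has $f\ge-2^{m+1}-1$, and that

$$0\le-\tau_0-1\le f(x^0)\le f(\bar x^0)\le2^{m+1}+8\delta^32^m.$$

The total decrease is therefore at most $5\cdot2^m$.

On the other hand, take $\tau=1000\cdot2^m$, $t=t(\tau)$, and $y=z=g(t)$. All $|t_s|$ are at most $\tau$, so

$$f^*\le-\tau+\tfrac12\varepsilon(m+1)\tau^2\le-999\cdot2^m.$$

The decrease is thus less than one percent of the initial error.

We now enlarge the problem. Write (2.2), up to a constant, as $\frac12\langle x,M_0x\rangle+\langle q_0,x\rangle$. Set $\sigma=44\rho$ and $P=(M_0^{-1}-\sigma^{-1}I)^{-1}$. By (2.3), $M_0\preceq P\preceq\sigma I$. Let $x_{(0)}=x$, add $p$ layers $x_{(1)},\dots,x_{(p)}$ of variables without bounds, and minimize

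$$\langle q_0,x_{(0)}\rangle+\frac{p\sigma}2\sum_{i=1}^p\|x_{(i)}-x_{(i-1)}\|^2+\frac12\langle x_{(p)},Px_{(p)}\rangle.\tag{2.9}$$

Let $M$ be the Hessian of (2.9). Minimization over the new layers leaves the Hessian $(P^{-1}+\sigma^{-1}I)^{-1}=M_0$. Hence the face minimizers of (2.9) correspond to those of (2.2). They have the same gradient in layer $0$ and, up to the constant, the same objective value.

Distinct variables of layer $0$ are at distance at least $2p+1$ in the graph of $M$. So Assumption 2.1(b) allows only violated variables to be freed. Since $\|M\|\le5p\sigma=220p\rho$, Assumption 2.1(c) and (2.1) imply (2.7). The first part of the proof therefore applies.

Finally, let $v=(v_{(0)},\dots,v_{(p)})$. Each layer satisfies

$$\|v_{(i)}\|^2\le2\|v_{(p)}\|^2+2p\sum_{l=1}^p\|v_{(l)}-v_{(l-1)}\|^2\le\frac{124}{\varepsilon}\langle v,Mv\rangle.$$

Thus $\kappa(M)\le220p\rho\cdot124(p+1)/\varepsilon\le\delta^{-22}2^m$. Translating the variables without bounds gives the form BQP$(q,M)$. The claim about encoding length follows from (2.1) and Cramer's rule. □

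COROLLARY 2.7. *Let $n_f\ge0$, $p=n_f+1$, and $\theta=1/2$. Order the variables of (2.9) by layers, from layer $p$ down to layer $0$. Then the conclusion of Theorem 2.6 holds for Algorithm 1.1 with $r=\infty$, for all four splittings and every $\omega\in(0,2)$.*

*Proof.* We verify Assumption 2.1. If the point $x^s$ in Step 3 is feasible, the projected search returns it, and it is a face minimizer. Otherwise $f$ decreases up to the first new bound, so the search makes another variable zero. Thus Step 3 ends at a face minimizer, and it frees no variable.

A variable outside $V(x^k)$ can change in a sweep only if it or a neighbor already differs from its value at $x^k$. With the stated ordering, changes advance by at most one layer per sweep. The $p$ sweeps and the two searches in Steps 1 and 2 therefore affect only layers $0,\dots,p-1$ of the paths attached to $V(x^k)$. This proves (b).

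The variables of layer $0$ are mutually nonadjacent and have equal diagonal entries. Hence the first sweep produces a positive multiple of the direction $[-w(x^k)]^+$. Step 1 then achieves (c), and the later steps do not increase $f$. □

We add three remarks.

- Fix $p$ and $\theta$. For large $\kappa$, choose the largest $m$ for which the bound on $\kappa(M)$ is at most $\kappa$. Then $n=O(\log\kappa)$, and reducing the error by one percent takes $\Omega(\kappa/\log^{22}\kappa)$ iterations. So the first bound of Lemma 2.1 is sharp up to a constant in the exponent, and the second is sharp up to logarithmic factors. We have not tried to optimize the exponent $22$.
- The accelerated projected gradient method [15] achieves the same reduction with $O(\sqrt\kappa)$ matrix-vector products and no linear solves.
- The proof does not depend on how ties are broken. Whenever Lemma 2.5 uses the fact that a variable is not freed, its multiplier is strictly positive.

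## 3. Methods with a limited number of subspace steps.

When $r$ is finite, the iterates of Algorithm 1.1 need not be face minimizers, and Theorem 2.6 does not apply. We now give examples that work for every $r\ge1$. Throughout this section $n_f=0$.

### 3.1. The problem.

Define quadratic forms by $F_0(\tau)=\frac12\tau^2$ and

$$F_s(\tau;u_1,v_1,\dots,u_s,v_s)=F_{s-1}(\tau-u_s+v_s;u_1,v_1,\dots,u_{s-1},v_{s-1})+\tfrac12(\tau-u_s)^2+\tfrac12(\tau-v_s)^2 .$$

By induction, each $F_s$ is positive definite jointly in all its arguments. Let $y=(u_1,v_1,\dots,u_m,v_m)\ge0$ and $F(y)=F_m(1;y)$. The Hessian $H$ and the linear term of $F$ have integer entries of size $O(m)$.

Starting from $y^0=0$, consider the following process. Select some violated variables of $y^k$. Let $y^{k+1}$ minimize $F$, with no sign constraints, over these variables and those that are positive in $y^k$.

LEMMA 3.1. *If the violated variable of least index is always selected, the process reaches the solution in $2^{m+1}-2$ steps. If all violated variables are selected, it does so in $2m$ steps. In both cases every $y^k$ is nonnegative.*

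*Proof.* We use induction on $m$, the case $m=0$ being trivial. Call the first $2m-2$ variables *old*. Let $S$ be a set of old variables. By homogeneity, the minimum of $F_{m-1}(\tau;\cdot)$ over the variables in $S$ is $\frac12\varphi_S\tau^2$ for some $\varphi_S>0$. The minimizer and its gradient are proportional to $\tau$.

If $u_m$ and $v_m$ are both free, minimizing $F$ over them and $S$ gives

$$\tau=1-u_m+v_m=\frac1{1+2\varphi_S},\qquad u_m=1+\varphi_S\tau,\qquad v_m=1-\varphi_S\tau.$$

All three numbers are positive. Hence, from the face minimizer with support $\{u_m,v_m\}$, either rule repeats its sequence for $m-1$ on the old variables, up to positive factors.

The least-index rule first follows its sequence for $m-1$ with $u_m=v_m=0$. At the end, the derivative with respect to $u_m$ is $-\varphi_S-1<0$, so $u_m$ is selected. The new minimizer has $u_m=1$ and all other variables zero, since this annihilates every term except $\frac12(1-v_m)^2$. At this point only $v_m$ is violated. Selecting it leads to the situation of the previous paragraph. The number of steps thus satisfies $T_m=2T_{m-1}+2$.

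For the second rule, the derivatives at $y=0$ with respect to $u_s$ and $v_s$ are $-2s$ and $2s-2$. So exactly the variables $u_s$ are selected. The minimizer again has $u_m=1$ and all other variables zero, and $v_m$ is selected next. Hence $T_m=T_{m-1}+2$. □

### 3.2. The lower bounds.

We first show that a sweep of SOR can be made to select the least index.

THEOREM 3.2. *Let $m\ge1$ and $\omega\in(0,2)$. There is a strictly convex problem with $n=4m$ ordered variables, and a starting point, for which Algorithm 1.1 with $n_f=0$ and any $r\ge1$ takes*

(a) *$2^{m+1}-2$ iterations with the SOR splitting (Gauss–Seidel if $\omega=1$); and*

(b) *$2m$ iterations with the gradient or Jacobi splitting.*

*For fixed $\omega$, the data can be chosen rational with encoding length polynomial in $m$.*

*Proof.* Choose an integer $W$ such that all nonzero components of $y^k$ and $\nabla F(y^k)$ along the least-index sequence have magnitude in $[1/W,W]$. By Cramer's rule we may take $\log W$ polynomial in $m$. Let $\gamma=1/(8m)$, and choose integers

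$$\Lambda>\frac{2W^2}{\gamma\omega}\qquad\text{and}\qquad R>2\max(W^2,\|H\|).$$

Define $G_{ii}=R\Lambda^{2i}$ and $G_{ij}=\gamma R\Lambda^{i+j}$ for $i\ne j$. Then $G\succ H$. Add variables $z\in\mathbb R^{2m}$ without bounds, order them before $y$, and let

$$f(z,y)=F(y)+\tfrac12\langle y-z,(G-H)(y-z)\rangle.$$

This function is strictly convex, and the $y$-block of its Hessian is $G$. We start from $z=y=0$.

Suppose that the current iterate is $z=y=y^k$, and put $w=\nabla F(y^k)$. The gradient in $z$ is zero, so the sweep leaves $z$ unchanged. It suffices to show that the Cauchy step frees exactly the variables selected in Lemma 3.1 and keeps the positive variables positive. Indeed, the subspace minimizer is then the feasible point $z=y=y^{k+1}$, and Step 3 returns it.

For a diagonal splitting, the direction is positive on the violated variables and zero elsewhere. This proves (b).

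For SOR, let $a$ be the least violated index, and let $d$ be the change in $y$ during the sweep. Put $\beta_j=R\Lambda^jd_j$ and $S_j=\sum_{i<j}\beta_i$. The sweep gives

$$\beta_j=\max\big(-\omega(\Lambda^{-j}w_j+\gamma S_j),\ -R\Lambda^jy^k_j\big).$$

Thus $\beta_j=0$ for $j<a$, and $\beta_a=\omega\Lambda^{-a}|w_a|$.

For $j>a$, we show by induction that $(1-2\gamma)^{j-a-1}\beta_a\le S_j\le\beta_a$. Note that this implies $S_j\ge\beta_a/2$. If $y_j^k>0$, then $w_j=0$ and $-2\gamma S_j\le\beta_j\le0$. If $y_j^k=0$, then

$$\Lambda^{-j}w_j+\gamma S_j\ge\Lambda^{-a}\Big(-\frac W\Lambda+\frac{\gamma\omega}{2W}\Big)>0,$$

so $\beta_j=0$. This completes the induction and shows that only $y_a$ is freed.

We have $-\langle w,d\rangle=\beta_a^2/(\omega R)$ and $\langle d,Gd\rangle\ge\beta_a^2/(2R)$. The Cauchy step length is therefore positive and at most $2/\omega$. Since $|\beta_j|\le\beta_a\le\omega W$, no component changes by more than $2W/R<1/W$. So no positive variable reaches zero, which proves (a). □

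The diagonal splittings are defeated by the pairing device of Section 2.

THEOREM 3.3. *For every $m\ge1$ there is a strictly convex problem with $n=4m$ for which Algorithm 1.1, started at the origin with $n_f=0$, any $r\ge1$, and the gradient or Jacobi splitting, takes $2^{m+2}-4$ iterations.*

*Proof.* We choose $\gamma>0$ small, and then $\zeta>0$ small in terms of $\gamma$. Constants in $O(\cdot)$ depend only on $m$. Terms that tend to zero with $\zeta$ are absorbed into them.

Replace $F(y)$ by $F(\Lambda^{-1}y_1,\dots,\Lambda^{-2m}y_{2m})$, keeping the names $F$, $H$, and $y^k$. This preserves the supports and signs in the least-index sequence. Let $w=\nabla F(y^k)$, and let $a$ be the least violated index. For large $\Lambda$, at every nonoptimal point of the sequence,

$$c:=[-w]^+/|w_a|=e_a+O(\gamma^3).$$

The problem is to minimize

$$f(y,z)=\zeta F(y)+\tfrac12\|y-z\|^2+\tfrac12\gamma\langle\mathbf 1,y-z\rangle^2\qquad\text{subject to }y,z\ge0.$$

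We claim that two iterations lead from $(y^k,y^k)$ to $(y^{k+1},y^{k+1})$. The theorem then follows from Lemma 3.1.

Let $S$ be the support of $y^k$, and let $V$ be its set of violated indices. Write

$$(y,z)=(y^k,y^k)+\zeta|w_a|\,(\hat y,\hat z),\qquad d=\hat y-\hat z.$$

*First iteration.* The Cauchy step frees exactly $y_V$. On the resulting face, $f$ is, up to a positive factor and an additive constant,

$$\tfrac12\|d-c\|^2+\tfrac12\gamma\langle\mathbf 1,d\rangle^2+\tfrac12\zeta\langle\hat y,H\hat y\rangle.\tag{3.1}$$

For either splitting, the Cauchy point has $d=\alpha c+O(\gamma^3)$, where

$$\alpha=\frac{\|c\|^2}{\|c\|^2+\gamma\langle\mathbf 1,c\rangle^2}=1-\gamma+O(\gamma^2).$$

The value of (3.1) there is $O(\gamma)$. Hence every point of this subspace with no greater value has

$$d=e_a+O(\sqrt\gamma)\qquad\text{and}\qquad\zeta\langle\hat y,H\hat y\rangle=O(\gamma).\tag{3.2}$$

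In particular, $\zeta\hat y$, $\zeta\hat z$, and $\zeta H\hat y$ tend to zero with $\zeta$. So $y_S$, $z_S$, and $y_a$ remain positive.

We next show that the first projected search sets $y_j=0$ for all $j\in V\setminus\{a\}$. At the subspace minimizer, $(H\hat y)_S=0$ and $\hat y_V=d_V$, so $\hat y$ stays bounded as $\zeta\to0$. Stationarity of (3.1) then gives $d_j=c_j-\gamma+O(\gamma^2)$ for $j\in S\cup V$. In the coordinates $d$, the search direction is therefore $O(\gamma^2)$ at $a$, and $-\gamma+O(\gamma^2)$ at every other index of $S\cup V$.

The variables $\hat y_j$ with $j\in V\setminus\{a\}$ start at $O(\gamma^3)$, so they all reach zero within a step length $O(\gamma^2)$. Until then $d$ changes by $O(\gamma^3)$. The partial derivative $d_j-c_j+\gamma\langle\mathbf 1,d\rangle$ is thus $O(\gamma^2)$ for $j=a$, and $\gamma+O(\gamma^2)$ otherwise. While any of these variables is positive, the slope of (3.1) along the projected path is at most $-\gamma^2+O(\gamma^3)<0$. So the search sets them all to zero. Further subspace steps preserve these zeros and (3.2).

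*Second iteration.* Divide the gradient of $f$ by $\zeta|w_a|$, and use (3.2). For $j\notin S\cup\{a\}$, the component for $y_j$ is at least $\gamma-O(\gamma^{3/2})>0$, so $y_j$ is not freed. The component for $z_a$ is $-1+O(\sqrt\gamma)$, and all remaining components are $O(\sqrt\gamma)$.

The scaled direction is therefore the unit vector for $z_a$ plus $O(\sqrt\gamma)$, and the Cauchy step length is $1+O(\sqrt\gamma)$. After this step, $y$ has support $S\cup\{a\}$, and the support of $z$ contains this set. The subspace minimizer is the feasible point $(y^{k+1},y^{k+1})$, and Step 3 returns it. □

## 4. Conclusions.

The standard analysis of two-phase methods gives the subspace phase no credit beyond ensuring that faces are not repeated. Theorem 2.6 shows that, for methods satisfying Assumption 2.1, essentially no more can be proved in terms of $n$ and $\kappa$. The worst case is exponential in the dimension and nearly linear in the condition number, and one family of problems attains both. Moreover, the dimension in that theorem does not depend on $\theta$. A method with face-minimizing iterates and local prediction can thus have a polynomial bound in $n$ only if it gives up every fixed fraction of the Cauchy decrease.

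Section 3 shows that limiting the number of subspace steps does not remove the exponential behavior when one sweep is used. It also shows that the advantage of SOR observed in [17] cannot hold on all strictly convex problems.

Our results assume exact subspace solves, prescribed starting points, and, for Gauss–Seidel and SOR, a prescribed ordering. We have not treated finite $r$ together with $n_f>0$, or the safeguarded algorithm of [17] for asymmetric problems. It remains to identify the properties of practical problems that explain the small iteration counts seen in experiments.
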